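# Pipelining the rational Arnoldi algorithm: a sharp fourth-power law for the condition number of the basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel rational Arnoldi algorithm solves $p$ shifted linear systems at a time and synchronizes after each round. We ask how the conditioning of the basis being orthogonalized changes when these barriers are removed and the solves run in a pipeline. We work in exact arithmetic and up to column scaling, with finite poles that are distinct whenever they are used concurrently. With barriers, locally optimal continuation pairs are globally optimal. In a pipeline, the same pairs can give a condition number that grows exponentially with the number of steps, even for symmetric matrices. We construct staggered continuation pairs that keep it below $\kappa_{\rm loc}^4$, where $\kappa_{\rm loc}$ is the optimal value with barriers, maximized over their $p$ possible placements. For $p=2$ the bound is $\kappa_{\rm loc}^3$. These bounds hold for every matrix and every number of steps before breakdown. The exponents, $3$ for $p=2$ and $4$ for each $p\ge3$, are best possible even for real symmetric matrices.

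## 1. Introduction

Rational Krylov spaces are used for eigenvalue problems, matrix functions and model reduction. Given $A\in\mathbb C^{N,N}$, $b\in\mathbb C^N$ and poles $\xi_1,\dots,\xi_m\in\mathbb C\setminus\Lambda(A)$, they are
$$\mathcal Q_j=q_j(A)^{-1}\operatorname{span}\{b,Ab,\dots,A^jb\},\qquad q_j(z)=\prod_{i=1}^j(z-\xi_i).$$
We assume throughout that $b,Ab,\dots,A^mb$ are linearly independent. Ruhe's rational Arnoldi algorithm [11] obtains a vector $w_j\in\mathcal Q_j$ from a linear system with matrix $A-\xi_jI$, and then orthogonalizes it. The reliability of the orthogonalization depends on the condition number of $W=[\,b\ w_1\ \cdots\ w_m]$.

Systems with different poles can be solved simultaneously, as was done by Skoogh [12]. Berljafa and Güttel [2] described the freedom in the right-hand sides by *continuation pairs*. They showed that $W$ can be made orthonormal in the sequential algorithm, but in general not in the parallel one. They therefore aimed to make each $w_j$ orthogonal to the basis available when its solve starts, and asked how well conditioned $W$ can be.

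Their algorithm proceeds in rounds, and no process starts a new solve until the whole round has been orthogonalized. A process could instead restart as soon as its own vector has joined the basis. Solves, communication and orthogonalization would then overlap, with still only $p$ solves in progress. *Do the barriers serve a numerical purpose, and what is the price of removing them?*

Let $\kappa_{\rm opt}$ be the best condition number of $W$ attainable in such a pipeline, and let $\kappa_{\rm loc}$ be as in the abstract. Precise definitions follow in section 2. Our answer is
$$\kappa_{\rm loc}\le\kappa_{\rm opt}\le\begin{cases}\kappa_{\rm loc}^3,&p=2,\\ \kappa_{\rm loc}^4,&p\ge3,\end{cases}\tag{1.1}$$
and the exponent cannot be lowered for any $p$. The fourth-power bound also covers irregular delays, provided that vectors are orthogonalized in the order in which their solves start.

We know of no earlier bound of this kind. Pipelined polynomial Krylov methods were developed in [6], and for pipelined conjugate gradients the amplification of rounding errors has been traced to the inverse of a banded triangular matrix [3]. Lund and Schweitzer [9] compare, step by step, two continuation rules for the poles $0$ and $\infty$. These works analyze particular recurrences, whereas (1.1) concerns the best among all continuation strategies.

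We reduce the question to completing a triangular band matrix so that its condition number is small. Completions of small *norm* are provided by the theorems of Arveson [1] and Parrott [10], and we use the latter. Elsner, He and Mehrmann [4] study the condition number when one block of a $2\times2$ block matrix is free. For Toeplitz matrices, the related problem of correcting a bounded analytic function to an invertible one was solved by Treil [14]. We also borrow the device of multiplying two staggered block diagonal matrices, so that both the product and its inverse are banded; see Strang [13].

Section 2 derives the completion problem and solves it in the presence of barriers. Section 3 shows that two natural strategies fail in a pipeline. We prove the upper bounds in section 4 and their sharpness in section 5. Section 6 lists what remains open.

## 2. The rational Arnoldi algorithm with delays

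### 2.1. Schedules and continuation pairs

Put $x_0=b$ and $x_j=(A-\xi_jI)^{-k_j}b$, where $k_j$ counts the occurrences of $\xi_j$ among $\xi_1,\dots,\xi_j$. By partial fractions, $x_0,\dots,x_j$ is a basis of $\mathcal Q_j$. Let $V=[\,v_0\ \cdots\ v_m]$ be the result of orthonormalizing $x_0,\dots,x_m$ in this order.

**Definition 2.1.** A *schedule* is a nondecreasing sequence of integers $s(1),\dots,s(m)$ such that $0\le s(j)<j$ and the poles $\xi_{s(j)+1},\dots,\xi_j$ are distinct for each $j$.

The vectors $v_0,\dots,v_{s(j)}$ are those available when solve $j$ starts. This solve computes
$$w_j=(A-\xi_jI)^{-1}(\rho_jA-\eta_jI)[\,v_0\ \cdots\ v_{s(j)}]\,t_j .\tag{2.1}$$
Following [2], we call $(\eta_j/\rho_j,t_j)$ a continuation pair. We require it to be *admissible*, meaning $w_j\notin\mathcal Q_{s(j)}$. It is *locally optimal* if $w_j\perp\mathcal Q_{s(j)}$. The distinctness of concurrent poles gives
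$$(A-\xi_jI)x_j\in\mathcal Q_{s(j)}.\tag{2.2}$$

In a schedule *with barriers*, $\{1,\dots,m\}$ is divided into consecutive rounds, and $s(j)+1$ is the first index of the round containing $j$. In the *pipeline of depth $p$*, we have $s(j)=\max\{0,j-p\}$. For example, each of $p$ processes may keep one pole and its matrix factorization throughout.

Column scaling does not affect the Gram–Schmidt process. We therefore measure conditioning by
$$\hat\kappa(Y)=\min\{\kappa_2(Y\Delta):\Delta\text{ diagonal and nonsingular}\}.$$
For a given schedule, $\kappa_{\rm opt}$ is the infimum of $\hat\kappa(W)$ over all admissible continuation pairs. All norms are 2-norms.

### 2.2. A completion problem

Define the unit upper triangular matrix $X\in\mathbb C^{m,m}$ by
$$X_{ij}=v_i^*x_j\,/\,v_j^*x_j,\qquad1\le i,j\le m.$$
Call a position $(i,j)$ *free* if $i\le s(j)$, and *prescribed* otherwise. Let $\mathcal I$ be the space of matrices supported on the free positions. Since $s$ is nondecreasing, $\mathcal I$ is a two-sided ideal in the algebra of upper triangular matrices. A *completion* of $X$ is a matrix $R\in X+\mathcal I$.

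**Lemma 2.2.** *Up to column scaling, the bases generated by admissible continuation pairs are exactly*
$$W=V\begin{bmatrix}1&r^T\\0&R\end{bmatrix},\qquad r\in\mathbb C^m,\quad R\in X+\mathcal I .$$
*Locally optimal pairs give $r=0$ and the completion whose free entries are zero.*

*Proof.* Write $s=s(j)$. The vector (2.1) is a rational function of $A$ applied to $b$. Its denominator is $(z-\xi_j)q_s(z)$, and its numerator is an arbitrary product of polynomials of degrees at most $1$ and $s$. Every complex polynomial of degree at most $s+1$ is such a product. Hence $w_j$ ranges over $\mathcal Q_s+\operatorname{span}\{x_j\}$, and admissibility means that the coefficient of $x_j$ is nonzero. ∎

A *window* is an interval $J=\{i,\dots,j\}$ with $i>s(j)$. It describes solves that are in progress at the same time. Subintervals of windows are windows. The principal submatrix $X_J$ is entirely prescribed, and up to scaling its columns represent the components of $x_i,\dots,x_j$ orthogonal to $\mathcal Q_{i-1}$. We set
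$$\kappa_{\rm loc}=\max\{\hat\kappa(X_J):J\text{ is a window}\}.$$

**Proposition 2.3.** *For every schedule,*
$$\kappa_{\rm opt}=\inf_{R\in X+\mathcal I}\hat\kappa(R)\ge\kappa_{\rm loc}.$$
*For a schedule with barriers, equality holds and is attained by locally optimal continuation pairs.*

*Proof.* For a nonsingular triangular matrix $T$ and an interval $J$ we have $(T_J)^{-1}=(T^{-1})_J$, so $\hat\kappa(T_J)\le\hat\kappa(T)$. This gives $\hat\kappa(W)\ge\hat\kappa(R)\ge\kappa_{\rm loc}$.

The value of $\hat\kappa$ on a block diagonal matrix is the maximum over its blocks, because each optimally scaled block can be normalized to have smallest singular value $1$. Thus $\hat\kappa(W)=\hat\kappa(R)$ when $r=0$. With barriers, the zero completion is block diagonal and its blocks correspond to windows. ∎

For a fixed order of the poles, this settles the minimization question at the end of [2]. It also interprets $\kappa_{\rm loc}$ for the pipeline, whose windows are the intervals of length at most $p$. Place a barrier after every $p$ solves, allowing a shorter first round. Then $\kappa_{\rm loc}$ is the largest of the $p$ resulting optimal values.

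Our lower bounds use the quantity
$$\mu(R):=\max_j\|Re_j\|\,\|e_j^TR^{-1}\|\le\hat\kappa(R).\tag{2.3}$$
The inequality holds because $\mu$ is invariant under column scaling. If $R$ is unit triangular, every column of $R$ and every row of $R^{-1}$ has norm at most $\mu(R)$.

## 3. Natural continuation strategies without barriers

### 3.1. Locally optimal continuation pairs

In a pipeline the zero completion is banded, but it need not be block diagonal, and its inverse can grow exponentially.

Let $A$ be Hermitian with spectrum in a compact interval $E$, and let the poles be real and outside $E$. Define
$$r_{ij}(z)=\frac{z-\xi_j}{z-\xi_i},\qquad\gamma=\max_{0<j-i<p}\frac{\max_E|r_{ij}|}{\min_E|r_{ij}|},\qquad\sigma=\frac{\gamma-1}{\gamma+1}<1 .$$

**Theorem 3.1.** *Under these assumptions, let $m\ge p\ge2$ and $d=p-1$. In the pipeline of depth $p$, locally optimal continuation pairs give*
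$$\hat\kappa(W)\ge\Bigl(\sigma^{-d}\sqrt{1-\sigma^2}\Bigr)^{(m-d)/d}.$$

*Proof.* Fix $j\ge p$ and put $s=j-p$. Let $P$ be the orthogonal projector onto $\mathcal Q_s^\perp$, let $\tilde A$ be the compression of $A$ to that space, and put $y_i=Px_i$ for $s<i\le j$. By (2.2),
$$(\tilde A-\xi_iI)y_i=-PA(I-P)x_i\in PA\mathcal Q_s=\operatorname{span}\{PAb\}.$$
The matrix $\tilde A$ is Hermitian with spectrum in $E$. Hence $y_i$ is a nonzero multiple of $(\tilde A-\xi_iI)^{-1}PAb$.

For $s<i<j$ the function $r_{ij}$ has constant sign on $E$. We can therefore choose $\alpha_i$ so that $\varphi_i=1-\alpha_ir_{ij}$ satisfies $|\varphi_i|\le\sigma$ on $E$. For $L\subseteq\{s+1,\dots,j-1\}$, the function
$$\Bigl(\prod_{i\in L}\varphi_i(z)-1\Bigr)\Big/(z-\xi_j)$$
vanishes at infinity, and its only possible poles are simple ones at $\xi_i$, $i\in L$. Consequently $\prod_{i\in L}\varphi_i(\tilde A)\,y_j-y_j$ lies in the span of the $y_i$ with $i\in L$, and
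$$\operatorname{dist}\bigl(y_j,\operatorname{span}\{y_i:i\in L\}\bigr)\le\sigma^{|L|}\|y_j\|.$$
Taking $L=\{s+1\}$ gives $|v_{s+1}^*y_j|\ge\sqrt{1-\sigma^2}\,\|y_j\|$. Taking all $d$ indices gives $|v_j^*y_j|\le\sigma^d\|y_j\|$. Thus
$$|X_{j-d,j}|\ge\sigma^{-d}\sqrt{1-\sigma^2}.$$

Let $R$ be the zero completion. By Jacobi's identity, the upper right $d\times d$ minor of $R^{-1}$ equals, up to sign, the upper right $(m-d)\times(m-d)$ minor of $R$. The latter submatrix is lower triangular with diagonal entries $X_{j-d,j}$, $j=p,\dots,m$. By Hadamard's inequality, the former minor has modulus at most $\mu(R)^d$. Now apply (2.3). ∎

The lower bound is exponential in $m$ when $\sigma^2+\sigma^{2d}<1$, whatever the starting vector. For two processes this means $\gamma<3+2\sqrt2$. For poles in a fixed compact subset of $\mathbb R\setminus E$, it holds for all sufficiently large $p$.

### 3.2. An explicit illustration

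This growth can occur while $\kappa_{\rm loc}$ stays small. Let $A=\operatorname{tridiag}(1,0,1)$, $b=e_1$ and $\xi_j=a_j+1/a_j$ with real $a_j$, $0<|a_j|<1$. We let $N\to\infty$ with $m$ fixed. The Neumann series shows that the $x_j$ converge in $\ell^2$, which we identify with the Hardy space $H^2$.

In the limit, $(A-\xi_jI)^{-1}b=-a_j/(1-a_jz)$, and higher powers follow by differentiation with respect to the pole. So $\mathcal Q_s$ consists of the functions $\pi(z)/\prod_{l\le s}(1-a_lz)$ with $\deg\pi\le s$. Its orthogonal complement is $\Theta_sH^2$, where
$$\Theta_s(z)=z\prod_{l\le s}\frac{z-a_l}{1-a_lz}.$$
For $i$ in a window $J$ starting at $s+1$, the component of $x_i$ orthogonal to $\mathcal Q_s$ is therefore a multiple of $\Theta_s(z)/(1-a_iz)$. Up to scaling, the Gram matrix of $X_J$ is $[1/(1-a_ia_l)]_{i,l\in J}$. If $p$ poles are repeated cyclically, $\kappa_{\rm loc}$ is thus the same for all $m\ge p$.

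Take $p=2$ and alternate $a_j=\pm a$ with $0<a<1$. Then $|X_{j-1,j}|=c:=(1-a^2)/(2a)$ and $\kappa_{\rm loc}=1/a$. The inverse of the zero completion has an entry of modulus $c^{m-1}$. For $a=0.1$ and $m\ge5$ we obtain the following limiting values. The last row uses Theorem 4.2 and Lemma 5.1.

| Schedule | Continuation pairs | $\hat\kappa(W)$ |
|---|---|---|
| barriers | locally optimal | $10$ |
| pipeline | locally optimal | at least $4.95^{m-1}$, which exceeds $10^{16}$ for $m\ge25$ |
| pipeline | staggered (section 4) | between $60$ and $1000$ |

### 3.3. Stationary strategies

One might try to repair the pipeline by applying the same correction at every step, so that $R$ is Toeplitz. The price is then exponential in $\kappa_{\rm loc}$.

**Proposition 3.2.** *Let $p=2$ and $X_{j-1,j}=c>0$ for all $j$, so that $\kappa_{\rm loc}=c+\sqrt{1+c^2}$. Let $R_m$ be the Toeplitz completion of order $m$ given by a fixed power series $f(z)=1+cz+\cdots$. Then*
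$$\liminf_{m\to\infty}\hat\kappa(R_m)\ge e^{c/2}/\sqrt2 .$$

*Proof.* Applying (2.3) to a middle index shows that the limit inferior is at least $\|f\|_{H^2}\|1/f\|_{H^2}$. We may assume that this product is finite, so $f$ is analytic and has no zeros in the unit disc.

On the circle of radius $\varrho<1$, the first Fourier coefficient of $u=\log|f|$ is $c\varrho/2$. The mean of $|u|$ is at least this large. Jensen's inequality, applied to $|f|^2+|f|^{-2}=2\cosh2u$, gives $\|f\|^2+\|1/f\|^2\ge2\cosh c$ as $\varrho\to1$. Both summands are at least $1$, so their product is at least $2\cosh c-1\ge e^c/2$. ∎

A polynomial bound thus requires treating different steps differently. A similar advantage of periodic over time-invariant designs is known in robust control [8].

## 4. Staggered continuation pairs

### 4.1. Two coupled blocks

We first relate the conditioning of two blocks to the size of their coupling.

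**Lemma 4.1.** *Let $M=\begin{bmatrix}I&Z\\0&I\end{bmatrix}$ and $\tau\ge0$.*

*(i) If $\kappa_2(MD)\le e^\tau$ for some nonsingular, conformally partitioned block diagonal $D$, then $\|Z\|\le\sinh\tau$.*

*(ii) If $\|Z\|\le\sinh\tau$, then the squared singular values of $M\operatorname{diag}(\cosh\tau\,I,\ I)$ lie in $[e^{-\tau}\cosh\tau,\ e^\tau\cosh\tau]$.*

*Proof.* (i) Wielandt's inequality [7, section 7.4] states that a matrix of condition number $\kappa$ maps orthogonal vectors to vectors whose angle has cosine at most $(\kappa^2-1)/(\kappa^2+1)$. The vectors $(Zu,0)$ and $(Zu,u)$ are images of orthogonal vectors under $MD$. Hence
$$\|Zu\|\le\tanh\tau\,\sqrt{\|Zu\|^2+\|u\|^2},$$
which is the claim.

(ii) The squared singular values of $\begin{bmatrix}\cosh\tau&\sinh\tau\\0&1\end{bmatrix}$ are $e^{\pm\tau}\cosh\tau$. The norm of a block matrix is at most the norm of any matrix that bounds its block norms entrywise. Apply this to the scaled matrix and to its inverse. ∎

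We also need Parrott's theorem [10]. Given conformal matrices $C_{11},C_{21},C_{22}$, there is a matrix $C_{12}$ such that
$$\left\|\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix}\right\|=\max\left\{\left\|\begin{bmatrix}C_{11}\\C_{21}\end{bmatrix}\right\|,\ \bigl\|[\,C_{21}\ C_{22}]\bigr\|\right\}.\tag{4.1}$$

### 4.2. The construction

Partition $\{1,\dots,m\}$ into consecutive blocks $B_1,B_2,\dots$ such that
$$\text{each block is a window, and each window meets at most two blocks.}\tag{4.2}$$
For any schedule, we can take each block to be the longest window starting at the first uncovered index. A window meeting three blocks would contain the middle block and the next index, contradicting maximality. For the pipeline of depth $p\ge2$, blocks of length $p-1$ also satisfy (4.2), with the last block possibly shorter.

> **Algorithm 4.1. Staggered completion.**
>
> 1. Let $D$ be the block diagonal part of $X$, and let $Z$ be the first block superdiagonal of $XD^{-1}$.
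> 2. In each block of $Z$, proceed through the columns from left to right. Replace the free entries of the current column so as to minimize the norm of the submatrix formed by this column and its predecessors.
> 3. Write the result as $Z_1+Z_2$, where $Z_1$ contains the odd block columns and $Z_2$ the even ones.
> 4. Return $R=(I+Z_1)(I+Z_2)D$.

The continuation pairs that realize $R$ and $r=0$ in Lemma 2.2 are called *staggered*.

**Theorem 4.2.** *For every schedule and every partition satisfying (4.2), Algorithm 4.1 returns a completion of $X$ with*
$$\hat\kappa(R)\le\kappa_{\rm loc}^3\,\max_k\hat\kappa(X_{B_k}).$$
*Hence $\kappa_{\rm opt}\le\kappa_{\rm loc}^4$ for every schedule, and $\kappa_{\rm opt}\le\kappa_{\rm loc}^3$ for the pipeline of depth two.*

*Proof.* By (4.2), every position above the first block superdiagonal is free. Thus $XD^{-1}-I-Z_1-Z_2$ and $Z_1Z_2$ both belong to $\mathcal I$. Since $\mathcal I$ is an ideal, $R-X\in\mathcal I$.

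Put $\tau=\log\kappa_{\rm loc}$. We claim that each block produced in step 2 has norm at most $\sinh\tau$. Consider the block with rows $B_{k-1}$ and columns $B_k$. Let $j\in B_k$, and suppose that the columns before $j$ form a matrix of norm at most $\sinh\tau$. Let $C$ be the submatrix with rows $\{i\in B_{k-1}:i>s(j)\}$ and columns $\{l\in B_k:l\le j\}$. All its entries are prescribed, because $s$ is nondecreasing.

If $C$ has no rows, the new column can be set to zero. Otherwise the two index sets together form a window $J$, and
$$X_J=\begin{bmatrix}I&C\\0&I\end{bmatrix}D_J .$$
Lemma 4.1(i) gives $\|C\|\le\sinh\tau$. By (4.1) the bound persists when column $j$ is appended, and the claim follows by induction.

It remains to choose the scaling. Let $\Delta_1$ be diagonal, equal to $\cosh\tau$ on the even blocks and to $1$ on the odd ones. Let $\Delta_2$ equal $\cosh2\tau$ on the odd blocks and $1$ on the even ones. The matrix $Z_2$ is supported on odd block rows and even block columns, so
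$$(I+Z_1)(I+Z_2)\Delta_1\Delta_2=\bigl[(I+Z_1)\Delta_1\bigr]\,\bigl[(I+\cosh\tau\,Z_2)\Delta_2\bigr].$$
The first factor is a direct sum of matrices as in Lemma 4.1(ii), where a summand at either end may have an empty block. Its condition number is at most $e^\tau$. The second factor has the same form with $2\tau$ in place of $\tau$, because $\cosh\tau\sinh\tau\le\sinh2\tau$. Its condition number is at most $e^{2\tau}$.

Finally choose a diagonal $\Delta$ with $\kappa_2(D\Delta)=\max_k\hat\kappa(X_{B_k})$. Since $\Delta_1\Delta_2$ commutes with $D$,
$$\kappa_2(R\Delta_1\Delta_2\Delta)\le e^{3\tau}\kappa_2(D\Delta).$$
Each block is a window, so $\kappa_2(D\Delta)\le\kappa_{\rm loc}$. For the pipeline of depth two, blocks of length one give $D=I$. ∎

For two processes the strategy is particularly simple. Write $c_j=X_{j-1,j}$ and $c_1=0$. Then
$$w_j=\begin{cases}v_j+c_jv_{j-1},&j\text{ odd},\\ v_j+c_jv_{j-1}+c_jc_{j-1}v_{j-2},&j\text{ even}.\end{cases}$$
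One process is locally optimal. The other deliberately retains a component along a known basis vector, and this removes the exponential growth.

**Remark 4.3 (required information).** Column $j$ of $R$ depends only on the prescribed entries in the first $j$ columns of $X$, so no knowledge of later poles is needed. Like the optimal pairs of [2], however, staggered pairs depend on solutions that are not yet available and would have to be predicted. Small prediction errors are harmless. If each column of $W$ has relative error at most $\varepsilon$, where $\varepsilon\sqrt{m+1}\,\hat\kappa(W)\le1/2$, then the extreme singular values of the optimally scaled basis change by at most half of the smallest one. So $\hat\kappa(W)$ at most triples.

## 5. Sharpness of the exponents

We now consider pipelines. We first construct matrices $X$ that have no good completion, and then realize them by symmetric matrices $A$.

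### 5.1. Two processes

For $p=2$, the cube is unavoidable whenever four consecutive couplings are large and of comparable size.

**Lemma 5.1.** *Let $p=2$, $c_j=X_{j-1,j}$ and $3\le j\le m-2$. Every completion satisfies*
$$\mu(R)\ge\tfrac12|c_jc_{j+1}|\min\{|c_{j-1}|,|c_{j+2}|\}.$$

*Proof.* Let $S=R^{-1}$. Then $S_{i-1,i}=-c_i$ and $S_{j-1,j+1}+R_{j-1,j+1}=c_jc_{j+1}$. One of these two summands has modulus at least $|c_jc_{j+1}|/2$. If it is the first, use the index $j-1$ in (2.3). Otherwise use the index $j+1$. ∎

### 5.2. Three or more processes

Along a chain of strong couplings, the corrections in a good completion must alternate. With three processes, we can penalize one phase of this alternation at one place and the opposite phase at another.

Consider the directed path $y_0\to y_1\to\dots\to y_{18}$ with vertices
$$(y_0,\dots,y_{18})=(1,3,4,6,7,9,10,12,13,15,17,18,20,21,23,24,26,27,29).$$
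Add two detours $y_{k-1}\to z_k\to y_{k+2}$ for $k=4,13$, where $z_4=8$ and $z_{13}=22$. Explicitly, they are $6\to8\to10$ and $20\to22\to24$. Call $l-i$ the *span* of a path from $i$ to $l$. By inspection:

- every edge has span at most $2$;
- every path of two edges has span at least $3$ and is determined by its endpoints;
- $y_k-y_{k-3}\le5$ for all $k\ge3$, and $z_k-y_{k-3}=y_{k+4}-z_k=5$ for $k=4,13$.

For $p\ge3$, assign the vertex $3n+r$, with $r\in\{1,2,3\}$, to the matrix index $pn+r$. For vertices $i<l$, the corresponding position is free exactly when $l-i\ge3$. The two indices differ by less than $2p$ exactly when $l-i\le5$. Let $G\in\mathbb R^{m,m}$ be the resulting adjacency matrix, with zero rows and columns at unused indices. Below we label matrix entries by vertices.

**Lemma 5.2.** *Let $p\ge3$, $m\ge10p$, $c\ge200$ and $X=I+cG$. Then $c\le\kappa_{\rm loc}<3c$, and every completion satisfies $\mu(R)>c^4/100$.*

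*Proof.* A window contains at most two edges and no path of two edges. After a symmetric permutation, its matrix has the form in Lemma 4.1 with $\|Z\|\le\sqrt2c$. Hence
$$\kappa_{\rm loc}\le\sqrt2c+\sqrt{1+2c^2}<3c.$$
Applying (2.3) to a window that contains an edge gives $\kappa_{\rm loc}\ge c$.

Suppose that a completion has $K:=\mu(R)\le c^4/100$. Since $G^2\in\mathcal I$, we can write
$$R=I+cG+U,\qquad R^{-1}=I-cG+U',\qquad U,U'\in\mathcal I .$$
The product $U'U$ vanishes at positions whose indices differ by less than $2p$. For vertices with $0<l-i\le5$, the identity $R^{-1}R=I$ therefore reads
$$c\Bigl(\sum_{a:\,i\to a}U_{al}-\sum_{a:\,a\to l}U'_{ia}\Bigr)=U_{il}+U'_{il}-c^2(G^2)_{il}.\tag{5.1}$$

A vertex $i\ne y_0$ has an incoming edge, so its column of $R$ has norm at least $c$. By (2.3), $|U'_{il}|\le K/c$. Likewise a vertex $l\ne y_{18}$ has an outgoing edge, and $|U_{il}|\le K/c$. For such $i$ and $l$, equation (5.1) gives
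$$c^{-2}\Bigl|\sum_{a:\,i\to a}U_{al}-\sum_{a:\,a\to l}U'_{ia}\Bigr|\le\frac{2K}{c^4}+\frac1c\le\delta:=\frac1{40}.\tag{5.2}$$

*The path.* Put $\theta_k=c^{-2}U_{y_{k-2},y_k}$ for $2\le k\le18$. For $(i,l)=(y_{k-2},y_k)$, all terms in the two sums in (5.1) are at prescribed positions and vanish. Hence
$$c^{-2}U'_{y_{k-2},y_k}=1-\theta_k .$$
Next take $(i,l)=(y_{k-3},y_k)$ in (5.2). A detour vertex enters the sums only for the pairs $(6,10)$ and $(20,24)$, and then only at prescribed positions. We obtain
$$|\theta_k+\theta_{k-1}-1|\le\delta,\qquad4\le k\le17.\tag{5.3}$$
Since $13-4$ is odd, it follows that $|\theta_4+\theta_{13}-1|\le9\delta$. Fix $k\in\{4,13\}$ with $|\theta_k|\ge(1-9\delta)/2$.

*The detour.* Apply (5.2) to the pairs $(y_{k-3},z_k)$ and $(z_k,y_{k+4})$. Each sum has a single term, and we get
$$\bigl|c^{-2}U_{y_{k-2},z_k}-(1-\theta_{k-1})\bigr|\le\delta,\qquad\bigl|\theta_{k+4}-c^{-2}U'_{z_k,y_{k+3}}\bigr|\le\delta .$$
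By (5.3), both $c^{-2}U_{y_{k-2},z_k}$ and $c^{-2}U'_{z_k,y_{k+3}}$ are within $5\delta$ of $\theta_k$. Their moduli are thus at least $(1-19\delta)/2>1/4$. So column $z_k$ of $R$ and row $z_k$ of $R^{-1}$ both have norm greater than $c^2/4$. This gives $K>c^4/16$, a contradiction. ∎

### 5.3. Realization by real symmetric matrices

We use the diagonal-plus-semiseparable form that a symmetric matrix takes in an orthonormal rational Krylov basis; see Fasino [5]. The properties we need are proved directly.

**Lemma 5.3.** *Consider the pipeline of depth $p\ge2$ with given real poles, any $p$ consecutive ones being distinct. Let $F\subseteq\{1,\dots,m\}$ contain at most three of any $p$ consecutive integers. Let $X^\circ$ be real and unit upper triangular, with off-diagonal entries supported on $F\times F$. Then there is a sequence of real symmetric matrices $A$ of order $m+1$, with a real starting vector and satisfying the assumptions of section 1, for which the prescribed entries of $X$ converge to those of $X^\circ$.*

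*Proof.* Index coordinates by $0,\dots,m$, and put $b=e_0$ and $\xi_0=0$. For $f,h\in\mathbb R^{m+1}$ define
$$A_{ij}=A_{ji}=\xi_j\delta_{ij}+f_ih_j,\qquad i\ge j.$$
Then $\Gamma=A-fh^T$ is upper triangular, with
$$\Gamma_{jj}=\xi_j,\qquad\Gamma_{ij}=\det[\,\psi_i\ \psi_j]\quad(i<j),\qquad\psi_i=(h_i,f_i)^T.$$

Call $(f,h)$ *regular* if
$$\det[\,b\ Ab\ \cdots\ A^mb]\,\prod_{j=1}^m\det(A-\xi_jI)\ne0.$$
This polynomial in $(f,h)$ is not identically zero. Indeed, for $f_i=t$ and $h_j=j+1$, the matrix $A/t$ tends to $[\min(i,j)+1]$ as $t\to\infty$. That limit is the inverse of an unreduced tridiagonal matrix, so it is nonsingular and has $e_0$ as a cyclic vector. Regular pairs are therefore dense.

Let $(f,h)$ be regular and put $\mathcal E_j=\operatorname{span}\{e_0,\dots,e_j\}$. On $\ker h^T$ we have $A=\Gamma$. Thus $A-\xi_jI$ maps $\mathcal E_j\cap\ker h^T$ injectively into $\mathcal E_{j-1}$, and onto it by a dimension count. By induction, $x_j\in\mathcal E_j\cap\ker h^T$ for $j\ge1$. So $\mathcal Q_j=\mathcal E_j$, and we may take $V=I$. Now (2.2) gives
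$$(\xi_j-\xi_i)X_{ij}=\sum_{l=i+1}^j\Gamma_{il}X_{lj},\qquad1\le i<j<i+p.\tag{5.4}$$
This recursion expresses the prescribed entries of $X$ as continuous functions of the entries $\Gamma_{il}$ with $1\le i<l<i+p$.

The same recursion is satisfied by $X^\circ$ and
$$\Gamma^\circ=X^\circ\operatorname{diag}(\xi_1,\dots,\xi_m)(X^\circ)^{-1}.$$
By density, it suffices to solve
$$\det[\,\psi_i\ \psi_j]=\Gamma^\circ_{ij},\qquad1\le i<j<i+p.\tag{5.5}$$
After an arbitrarily small perturbation, we may assume that $X^\circ_{ij}\ne0$ whenever $i<j$ are consecutive elements of $F$. If also $j-i<p$, then $\Gamma^\circ_{ij}=(\xi_j-\xi_i)X^\circ_{ij}\ne0$.

The off-diagonal entries of $\Gamma^\circ$ are supported on $F\times F$, so we put $\psi_j=0$ for $j\notin F$. For $j\in F$ we choose nonzero vectors $\psi_j$ in increasing order. At most two earlier elements of $F$ impose an equation (5.5) on $\psi_j$.

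- If there are none, choose any nonzero $\psi_j$.
- If there is one, its vector is nonzero, so the equation is solvable.
- If there are two, they are consecutive in $F$ and less than $p$ apart. Their vectors are independent by (5.5), so both equations can be solved.

In the last two cases $\psi_j\ne0$, because the equation for its immediate predecessor in $F$ has a nonzero right-hand side. ∎

**Theorem 5.4.** *Let $p\ge2$ and $m\ge10p$, and prescribe real poles $\xi_1,\dots,\xi_m$, any $p$ consecutive ones being distinct. For the pipeline of depth $p$, there are real symmetric matrices $A$ and real vectors $b$ with $\kappa_{\rm loc}$ arbitrarily large and*
$$\kappa_{\rm opt}\ge10^{-4}\kappa_{\rm loc}^{\alpha},\qquad\alpha=\begin{cases}3,&p=2,\\4,&p\ge3.\end{cases}$$
*The poles are allowed to lie between eigenvalues of $A$.*

*Proof.* Let $c\ge200$. For $p=2$, take $X^\circ$ unit bidiagonal with superdiagonal entries $c$. For $p\ge3$, take $X^\circ=I+cG$. By Lemmas 5.1 and 5.2, every completion of $X^\circ$ has $\mu>c^\alpha/100$. In both cases $c\le\kappa_{\rm loc}(X^\circ)<3c$, and Lemma 5.3 applies.

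Along the resulting sequence, $\kappa_{\rm loc}$ converges to $\kappa_{\rm loc}(X^\circ)$. This is because the inequality $\hat\kappa(TY)\le\kappa_2(T)\hat\kappa(Y)$ makes $\hat\kappa$ continuous on nonsingular matrices.

Suppose that infinitely many members of the sequence had a completion with $\mu\le c^\alpha/100$. These completions would be bounded. A subsequence would converge to a completion of $X^\circ$ with $\mu\le c^\alpha/100$, which is impossible. Hence, eventually,
$$\kappa_{\rm opt}\ge c^\alpha/100\ge\kappa_{\rm loc}^\alpha/8100.$$
Since $c$ is arbitrary, the proof is complete. ∎

## 6. Summary and future work

Barriers decouple the rounds of the parallel rational Arnoldi algorithm, so locally optimal continuation pairs are then globally optimal. Without barriers, the same pairs can lead to exponential ill-conditioning. Staggered pairs prevent this accumulation for every schedule in the sense of Definition 2.1. For pipelines, the worst-case price is exactly the third power of $\kappa_{\rm loc}$ with two processes and the fourth power with three or more.

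These results describe the attainable conditioning in exact arithmetic. We have not carried out a rounding error analysis or measured run times, and an implementation would need an inexpensive predictor for the prescribed entries of $X$. Two theoretical questions also remain. For Hermitian matrices with all poles outside the spectral interval, section 3.2 shows that the cube is still sharp when $p=2$, but we do not know the exponent when $p\ge3$. Finally, if vectors may be orthogonalized out of order, the free positions need not form an ideal, and the optimal bound is unknown.
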